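# A Faster Algorithm and a Matching Lower Bound for Pure Dynamic Programming on a Class of Capacitated Subtree of a Tree Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $T$ be a rooted tree with $n$ nodes, each carrying a profit and a demand, and let $H$ be the capacity of a concentrator. For a node $k$ and a concentrator location $i$ at or below $k$, the generalized capacitated subtree of a tree problem (GCSTP) asks for a most profitable subtree that has top node $k$, contains $i$, and has demand at most $H$. Cho (1996) solved the class of these problems, over all pairs $(k,i)$, in $\Theta(n^2H)$ time. We determine how far this bound can be improved by pure dynamic programming, that is, by recursions that only add profits and take maxima. We solve the class with $O(n^2H/\log H+nH)$ operations. We also prove, without any complexity assumption, that pure dynamic programs need $\Omega(n^2H/\log H)$ operations in the worst case, for all large $H$ and all $n$ exceeding a constant multiple of $\log H$. In the same range, they need $\Omega(n^2H)$ operations if each location has its own profits. The restriction to pure programs is essential: for $H\ge n^{\Omega(1)}$ and one vector of polynomially bounded profits, a recent $(\min,+)$-product algorithm solves the class in $O(n^{2-\delta}H)$ time for some $\delta>0$.

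## 1. Introduction

Let $T$ be a rooted tree with $n$ nodes, in which node $v$ has a profit $c_v$ and a demand $d_v$, and let $H$ be a capacity. The capacitated subtree of a tree problem (CSTP), also called the tree knapsack problem, asks for a most profitable subtree that contains the root and has demand at most $H$. In its generalized version (GCSTP), the subtree must have a prescribed top node $k$ and contain a prescribed node $i$.

In a Local Access Telecommunication Network (LATN), $i$ is a concentrator location, and $k$ is the node of its service region nearest to the switching center. Neither is known in advance, so the design method described by Cho [4] uses the optimal values for all pairs $(k,i)$. We call these values the *class*, and those with one fixed $i$ a *series*.

Building on Johnson and Niemi [10], Cho [4] solved CSTP in $\Theta(nH)$ time by depth-first dynamic programming (see also Cho and Shaw [5]). Section 5 of [4] shows that a whole series costs no more than one CSTP, which gives $\Theta(n^2H)$ for the class. Kumabe, Maehara and Sin'ya [14] later computed the values with $k=i$ in $O(nH\log n)$ time. We know of no earlier improvement for the whole class.

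All these algorithms are *pure*: they only add profits and take maxima, in a pattern that does not depend on the profits. Lower bounds for pure algorithms go back to Kerr [13] and to Jerrum and Snir [9]. Jukna [11] showed that incremental dynamic programs, which add one item at a time, need about $nH$ subproblems for a single knapsack problem. Conditional bounds are also known, for one instance or for independent instances (Abboud *et al.* [1], Cygan *et al.* [6]), although Alman and Vassilevska Williams [2] have refuted the hypothesis used in [6]. These results do not settle the class. Its quadratically many values depend on only $n$ profits, so the series may share work.

In this paper, we show that pure dynamic programming can save a factor of order $\log H$ by such sharing, and no more. For large $H$ and $n\ge K\log_2H$, where $K$ is an absolute constant, the worst-case numbers of operations are as follows.

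| Values to be computed | Algorithm of [4] | Best pure dynamic program |
|---|---|---|
| One series | $\Theta(nH)$ | $\Theta(nH)$ |
| The class | $\Theta(n^2H)$ | $\Theta(n^2H/\log H)$ |
| The class, with separate profits for each location | $\Theta(n^2H)$ | $\Theta(n^2H)$ |

The lower bound in the middle row is the main result. It allows the program to depend arbitrarily on the tree and the demands, and to combine partial solutions of any sizes. We also show that an algorithm which is not pure saves a polynomial factor on the class when $H\ge n^{\Omega(1)}$ and the profits are polynomially bounded.

The upper bound applies the Four Russians idea [3] to a clustering of the tree. For the lower bound, we build a tree in which $\Omega(n^2/\log^2H)$ pairs of item sets, each of size $\Theta(\log H)$, must be combined separately. Cutting each parse tree at a single gate would give only about $H$ operations per pair. We obtain $\Omega(H\log H)$ by charging gates along a whole path, and by randomizing the density of the selected items so that their partial demands spread over $\Theta(H)$ values.

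Section 2 defines the problem and the model. Section 3 presents the algorithm, and Section 4 analyzes it. Section 5 proves the lower bound for one block of items, and Section 6 assembles such blocks into worst-case trees. Section 7 lists some remaining questions.

## 2. Problem Description

Let $T$ be rooted at node $0$. We write $p_v$ for the parent of $v$, $T(v)$ for the complete subtree rooted at $v$, and $\gamma(u,v)$ for the path from $u$ to $v$. As in [4], profits are integers and demands are nonnegative integers. A subtree is identified with its node set $S$, and $c(S)$ and $d(S)$ denote its total profit and demand. For $k\in\gamma(0,i)$, let

$$Z(k,i)=\max\{c(S)\mid S\text{ is a subtree of }T(k),\ k,i\in S,\ d(S)\le H\}. \tag{2.1}$$

The value is $-\infty$ if no such subtree exists. In particular, $Z(0,0)$ is the value of CSTP with the root served.

One may also read the formulation in [4] as not requiring $k\in S$, or as allowing $S=\emptyset$. Our results hold under these readings too. For the upper bounds, take running maxima along each series at a cost of $O(n^2)$. In the lower bounds, profits are nonnegative and the nodes needed to reach $k$ have demand zero, so the readings agree on all the values we use.

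Fix $T$, $d$ and $H$. A *pure dynamic program* is a $(\max,+)$ circuit. Its inputs are the profits and real constants, and each gate takes the maximum or the sum of two earlier values. It *computes* a function if one of its gates equals that function for all nonnegative integer profits. Pairs with $Z(k,i)=-\infty$ are ignored. The number of operations is the number of gates.

## 3. Dynamic Programming Algorithm for the Class

A *table* is a vector $f(0),\dots,f(H)$, with the convention $f(h)=-\infty$ for $h<0$. Let $\mathbf 0$ be the all-zero table, and put $(v\circ f)(h)=c_v+f(h-d_v)$. Maxima of tables are taken entrywise. The next two procedures are the depth-first algorithm of [4] and its extension to a series, started from an arbitrary table as in [14].

```
Procedure Visit(v, f);
begin
  f' := v∘f;
  for each child u of v do f' := max{f', Visit(u, f')};
  return f';
end

Procedure Climb(v, f);
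begin
  f_v := f;
  while v ≠ 0 do
  begin
    k := p_v;  f_k := k∘f_v;
    for each child u ≠ v of k do f_k := max{f_k, Visit(u, f_k)};
    v := k;
  end
end
```

By induction, entry $h$ of $\mathrm{Visit}(v,f)$ is the maximum of

$$c(S)+f(h-d(S)) \tag{3.1}$$

over the subtrees $S$ with top node $v$. For a proper ancestor $k$ of $v$, the entry $f_k(h)$ produced by $\mathrm{Climb}(v,f)$ is the maximum of (3.1) over the subtrees of $T(k)\setminus T(v)$ that contain $k$ and $p_v$. Each procedure takes $O(nH)$ time. The series of $i$ consists of the entries $f_k(H)$ produced by $\mathrm{Climb}(i,\mathrm{Visit}(i,\mathbf 0))$.

We may assume that each node has at most two children. Indeed, inserting nodes of zero profit and demand achieves this, at most doubles $n$, and preserves (2.1) for the original pairs. We use a standard clustering, in the style of Frederickson [7].

**Lemma 1.** *For any integer $\beta\ge1$, we can mark $O(n/\beta)$ nodes in linear time so that the unmarked nodes form $O(n/\beta+1)$ components, called clusters. Each cluster has fewer than $\beta$ nodes, and at most one marked node has its parent in a given cluster.*

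*Proof:* Working upward, mark a node when it and the unmarked nodes still connected to it from below number at least $\beta$. This marks at most $n/\beta$ nodes. Then mark the lowest common ancestors of marked nodes, which at most doubles their number. The top of each cluster is the root or a child of a marked node, which bounds the number of clusters. If two marked nodes had parents in one cluster, their lowest common ancestor would lie in that cluster, which is impossible. □

Let $C$ be a cluster with top node $v_C$, and let $z$ be the marked node with parent in $C$, if there is one. For $i\in C$ and $k\in\gamma(0,i)$, let $\mathcal R^0(k,i)$ consist of the subtrees of $C$ that contain $i$ and whose top node is $k$ if $k\in C$, and $v_C$ otherwise. Let $\mathcal R^1(k,i)$ consist of those that also contain $p_z$. If $z$ does not exist, everything with superscript $1$ is omitted.

**Algorithm 1. Optimal_Values_Class;**

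```
begin
  apply Lemma 1 with β := ⌊(log₂ H)/2⌋;
  for each marked node i do compute the series of i;
  for each cluster C do
  begin
    L⁰ := the all-zero table;  L¹ := Visit(z, L⁰);
    for x := 0, 1 do
    begin
      U^x_k := L^x for all k in C;
      U^x_k := f_k from Climb(v_C, L^x), for all proper ancestors k of v_C;
    end
    list the subtrees R of C together with c(R) and d(R);
    for each i in C and each k in γ(0,i) do evaluate (3.2);
  end
end
```

The last step uses the rule

$$Z(k,i)=\max_{x\in\{0,1\}}\ \max_{R\in\mathcal R^x(k,i)}\bigl\{c(R)+U^x_k(H-d(R))\bigr\}. \tag{3.2}$$

## 4. Correctness and Complexity of Algorithm 1

**Theorem 1.** *For $H\ge4$, Algorithm 1 solves the class in $O(n^2H/\log H+nH)$ time, and it is a pure dynamic program.*

*Proof:* Let $i\in C$. Since $T(v_C)=C\cup T(z)$, a subtree $S$ of $T(k)$ containing $k$ and $i$ splits into three parts.

1. The part $R=S\cap C$ belongs to $\mathcal R^0(k,i)$.
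2. The part in $T(z)$ is empty, or is a subtree with top node $z$. The latter requires $R\in\mathcal R^1(k,i)$.
3. The part outside $T(v_C)$ is empty if $k\in C$. Otherwise it is a subtree of $T(k)\setminus T(v_C)$ containing $k$ and the parent of $v_C$.

Conversely, any three such parts form a subtree of $T(k)$ containing $k$ and $i$. By (3.1), $U_k^x(h)$ is the best total profit of the last two parts within capacity $h$, where $x$ records whether the second part is nonempty. This proves (3.2).

Each marked node costs $O(nH)$, and so do the tables of each cluster. A cluster has at most $2^\beta\le\sqrt H$ subtrees and at most $n\beta$ pairs $(k,i)$. Listing the subtrees and evaluating (3.2) therefore takes $O(n\beta^22^\beta)=O(nH)$ time. The total is $O((n/\beta+1)nH)$.

All indices and tests, including whether an entry is $-\infty$, depend only on $T$, $d$ and $H$. Hence the algorithm is pure. □

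A larger saving is possible outside this model. Alman and Vassilevska Williams [2, Theorem 2] compute the $(\min,+)$-product of two $\beta\times\beta$ matrices with integer entries of absolute value $\beta^{O(1)}$ in deterministic time $O(\beta^{2.9995})$ on a word RAM.

**Theorem 2.** *Fix $0<\alpha\le1/3$. If $H\ge n^\alpha$ and the profits have absolute value $n^{O(1)}$, then the class can be solved deterministically in $O(n^{2-\alpha/2000}H)$ time on a word RAM with $\Theta(\log(n+H))$-bit words.*

*Proof:* Run Algorithm 1 with $\beta=\lfloor n^\alpha\rfloor$, without listing subtrees. Instead, let

$$I^x_{k,i}(h)=\max\{c(R)\mid R\in\mathcal R^x(k,i),\ d(R)\le h\}.$$

This table is obtained in $O(\beta H)$ time by running Visit inside $C$, omitting the option to skip a child whose subtree contains a required node. The tables $U_k^x$ are nondecreasing, so (3.2) equals

$$\max_x\max_h\{U_k^x(H-h)+I^x_{k,i}(h)\}.$$

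The pairs with $k\in C$ cost $O(\beta^3H)=O(nH)$ per cluster.

For $k\notin C$, the table $I^x_{k,i}$ does not depend on $k$. For each $x$, the required values thus form a $(\max,+)$-product of matrices of dimensions at most $n\times(H+1)$ and $(H+1)\times\beta$. Replace $-\infty$ by a sufficiently negative integer of polynomial size, and split the product into $O(nH/\beta^2)$ products of $\beta\times\beta$ matrices. By the cited result, each cluster costs $O(nH\beta^{0.9995})$. There are $O(n/\beta)$ clusters and marked nodes, which gives the bound. □

## 5. Lower Bound for One Block of Items

From now on, $H$ exceeds an absolute constant, and all implied constants are absolute. Put

$$\varepsilon=\frac1{384},\quad m=32\varepsilon^{-2}\lceil\log_2H\rceil,\quad s=\frac m{12},\quad \Delta=\Bigl\lfloor\frac{H}{10m^2}\Bigr\rfloor,\quad M=m\Delta .$$

Then $24$ divides $m$, $mM=\Theta(H)$, and $5mM\le H/2$.

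A *block* is a set $N=P\cup B$ of $2m$ items, with $|P|=|B|=m$. Under $\Pr_p$, a random set $Y\subseteq N$ contains each item independently with probability $p$. Under $\Pr$, we first choose $p$ uniformly from $[1/3,2/3]$ and then choose $Y$ according to $\Pr_p$.

We first choose demands for which every large part of the block has well-spread subset sums. The proof follows the Fourier approach to concentration bounds (see Halász [8]), with a standard Cauchy–Schwarz bound on the number of large Fourier coefficients.

**Lemma 2.** *There are integer demands $d_j\in[M,2M)$, $j\in N$, such that the following hold for all $p\in[1/3,2/3]$, all nonempty $X\subseteq N$, and all integers $h$.*

(a) $\Pr_p[d(Y\cap X)=h]\le1/|X|$.

(b) *If $|X|\ge s$, then* $\Pr[d(Y\cap X)=h]=O(1/(mM))$.

(c) *If $|X|\ge s$ and $q$ is an integer with $1\le q\le M$, then* $\Pr_p[d(Y\cap X)\equiv h \pmod q]=O(1/q)$.

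*Proof:* Let $Q=4mM\le H$, and call the multiples of $1/Q$ modulo $1$ *frequencies*. Write $e(x)=e^{2\pi\sqrt{-1}\,x}$, and let $\|x\|$ be the distance from $x$ to the nearest integer.

**Choice of demands.** Choose the $d_j$ independently and uniformly from $\{M,\dots,2M-1\}$. If $\|\theta\|\ge1/(\varepsilon M)$, then $|\mathbb E\,e(\theta d_j)|\le1/(2M\|\theta\|)\le\varepsilon/2$. Apply Hoeffding's inequality to the real and imaginary parts. Except with probability $4Qe^{-\varepsilon^2m/16}\le4/H$, we have

$$\Bigl|\sum_{j\in N}e(\theta d_j)\Bigr|\le2\varepsilon m\quad\text{for every frequency with }\|\theta\|\ge\frac1{\varepsilon M}. \tag{5.1}$$

Let $\ell=\lceil2\log_2(2m)\rceil$. Except with probability $(2m+1)^{2\ell}/M=o(1)$, distinct subsets of $N$ with at most $\ell$ items have distinct demands. Fix demands with both properties.

**Proof of (a).** Take $r=\min\{|X|,\ell\}$ items of $X$, and condition on all the other items. At most one selection from these $r$ items gives the sum $h$, so the probability is at most $(2/3)^r$. Now use $r(2/3)^r\le1$ if $r=|X|$, and $(2/3)^\ell\le1/(2m)$ otherwise.

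**A pointwise bound.** Put $\sigma=\sqrt m\,M$. We claim that

$$\Pr\nolimits_p[d(Y\cap X)=h]=O(1/\sigma)\quad\text{whenever }|X|\ge m/24. \tag{5.2}$$

Let $G(\theta)=\sum_{j\in X}\sin^2(\pi\theta d_j)$. Since $|1-p+pe(x)|^2=1-4p(1-p)\sin^2\pi x$, Fourier inversion modulo $Q$ gives

$$\Pr\nolimits_p[d(Y\cap X)=h]\le\frac1Q\sum_\theta e^{-G(\theta)/3}. \tag{5.3}$$

Call $\theta$ *resonant* if $G(\theta)\le|X|/4$. The other frequencies contribute at most $e^{-m/288}\le1/Q$ to the right side.

A resonant frequency satisfies $\sum_{j\in X}\cos(2\pi\theta d_j)\ge|X|/2$. Suppose that $\theta_1,\dots,\theta_J$ are resonant and have pairwise distances at least $1/(\varepsilon M)$. By the Cauchy–Schwarz inequality and (5.1),

$$\Bigl(\frac{J|X|}2\Bigr)^2\le|X|\sum_{j\in N}\Bigl|\sum_{r=1}^Je(\theta_rd_j)\Bigr|^2\le2m|X|(J+\varepsilon J^2).$$

Thus $J^2/192\le J+J^2/384$, so $J\le384$. Taking a maximal such family, we see that $O(1)$ arcs of length $1/(4M)$ cover all resonant frequencies.

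On one such arc, let $\theta^*$ be a frequency minimizing $G$. Let $\theta$ be a frequency on the arc at distance $a/Q$ from $\theta^*$. Then $ad_j/Q\le1/2$, and hence

$$|\sin(\pi(\theta-\theta^*)d_j)|\ge\frac{2aM}Q=\frac a{2m}.$$

Using $\sin^2(x-y)\le2\sin^2x+2\sin^2y$ and summing over $X$, we obtain

$$\frac{a^2|X|}{4m^2}\le2G(\theta)+2G(\theta^*)\le4G(\theta).$$

So $G(\theta)\ge a^2/(384m)$, and the arc contributes $O(\sqrt m/Q)=O(1/\sigma)$ to (5.3). This proves (5.2).

**Proof of (b) and (c).** Let $|X|\ge s$, and split $X$ into two parts of size at least $m/24$. The selected demand in each part has variance at most $2\sigma^2$. Put $D=|h-p\,d(X)|$. If $d(Y\cap X)=h$, then one part deviates from its mean by at least $D/2$.

Apply Chebyshev's inequality to that part and (5.2) to the other, which is independent of it. When $D\le\sigma$, use (5.2) alone. This gives

$$\Pr\nolimits_p[d(Y\cap X)=h]=O\!\left(\frac{1/\sigma}{1+(h-p\,d(X))^2/\sigma^2}\right).$$

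Integrating over $p$ gives $O(1/d(X))=O(1/(mM))$, which is (b). Summing over $h$ in a residue class modulo $q$ gives $O(1/\sigma+1/q)=O(1/q)$, which is (c). □

We next recall how a pure program produces solutions. The facts in Lemma 3 are standard (see [9] and Jukna [12]), and we include their short proof.

Associate a set $A(g)$ of integer vectors with each input or gate $g$. A profit $c_v$ has only the unit vector of $v$, and a constant has only the zero vector. A maximum gate takes the union of the sets of its inputs, and an addition gate takes all pairwise sums. The value of $g$ is then $\max_{a\in A(g)}(a\cdot c+\kappa_a)$ for some constants $\kappa_a$.

A *parse tree* derives a vector by following one input at each maximum gate and both inputs at each addition gate. We say that $g$ *feeds* $o$ if there is a directed path from $g$ to $o$, possibly of length zero. The *support* $\operatorname{supp}(g)$ is the set of items whose profits feed $g$, or equivalently, the set of items occurring in $A(g)$. Put $w(g)=\max_{a\in A(g)}a\cdot d$. We identify sets with their incidence vectors.

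**Lemma 3.** *Suppose that gate $o$ computes $\max_{S\in\mathcal F}c(S)$.*

(a) *Every vector in $A(o)$ is a subset of a member of $\mathcal F$.*

(b) *Suppose further that $\mathcal F=\{S\subseteq I\mid d(S)\le\tau\}$, where all demands in $I$ are positive, and let $S\subseteq I$ have demand $\tau$. Then $S\in A(o)$. In a parse tree of $S$, each gate $g$ contributes exactly $S\cap\operatorname{supp}(g)$, and this set has demand $w(g)$. The two inputs of each addition gate in the parse tree have disjoint supports.*

*Proof:* Multiplying the profits by an integer tending to infinity shows that $\max_{a\in A(o)}a\cdot c=\max_{S\in\mathcal F}c(S)$. Taking $c$ to be a unit vector shows that each $a\in A(o)$ is a 0–1 vector. Taking $c=a$ then proves (a).

For (b), take $c$ to be the incidence vector of $S$. Some $a\in A(o)$ contains $S$, and by (a) it equals $S$.

Let $g$ contribute $S_g$ in a parse tree. Replacing $S_g$ by any $a\in A(g)$ gives another member of $A(o)$. By (a), $a$ is therefore a 0–1 vector, is disjoint from $S\setminus S_g$, and has demand at most $d(S_g)$. This gives $S_g=S\cap\operatorname{supp}(g)$ and $d(S_g)=w(g)$. Finally, an item in the supports of both inputs of an addition gate $g$ would give a vector in $A(g)$ with an entry at least $2$. □

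Call $Y$ *balanced* if it has at least $3s=m/4$ items in each of $P$ and $B$. By Hoeffding's inequality, $Y$ is balanced with probability at least $1/2$. For each $q\in\{\Delta,M\}$, we can therefore fix a residue $0\le\rho_q<q$ such that

$$\mathcal Y_q=\{Y\text{ balanced}\mid d(Y)\equiv\rho_q \pmod q\}\quad\text{satisfies}\quad\Pr[\mathcal Y_q]\ge\frac1{2q}. \tag{5.4}$$

The following lemma is the main step.

**Lemma 4.** *Let $q\in\{\Delta,M\}$, and let $u_1,u_2,\dots$ be finitely many further items, called tokens, with positive demands. Consider a pure dynamic program in the profits of $N$ and the tokens, with a set of designated outputs. Suppose that for every $Y\in\mathcal Y_q$ there are an index $t$ and a designated output computing*

$$\max\{c(S)\mid S\subseteq N\cup\{u_1,\dots,u_t\},\ d(S)\le d(Y)+d_{u_t}\}. \tag{5.5}$$

(a) *There are $\Omega(mH)$ gates that feed designated outputs and whose supports meet $N$.*

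(b) *If $q=\Delta$, there are $\Omega(mH)$ gates that feed designated outputs and whose supports meet both $P$ and $B$.*

*Proof:* For each $Y\in\mathcal Y_q$, fix $t$, the output, and a parse tree of $Y\cup\{u_t\}$, which exists by Lemma 3(b). Put $X(g)=\operatorname{supp}(g)\cap N$.

Let $g$ occur in this parse tree. If $u_t\notin\operatorname{supp}(g)$, then $d(Y\cap X(g))=w(g)$. Otherwise $d(Y\cap X(g))=w(g)-d_{u_t}$, and by Lemma 3(a), $u_t$ is the token of largest index in $\operatorname{supp}(g)$. Consequently,

$$d(Y\cap X(g))\text{ takes one of at most two values determined by }g. \tag{5.6}$$

**The walk.** Define the *size* of $g$ in this parse tree as $|Y\cap X(g)|$. Walk down the parse tree from the output. At each addition gate, keep an input of larger size, breaking ties arbitrarily, and *drop* the items of $Y$ contributed by the other input. The size starts at $|Y|\ge6s$ and ends at most $1$.

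Call a step at an addition gate

- *inner* if the kept input has size at least $s$ and at least $s$ items were dropped earlier;
- *wide* if both inputs have size at least $s$.

Let $\xi_g(Y)$ be the number of items dropped in an inner step at $g$, and let $\eta_g(Y)$ indicate a wide step at $g$. Both are zero if there is no such step or if $Y\notin\mathcal Y_q$.

**The contribution of one gate.** Fix an addition gate $g$ and a choice of its kept input $g'$ that occur in some inner step. Let $g''$ be the other input. The sets

$$X_1=X(g'),\qquad X_2=X(g''),\qquad X_3=N\setminus X(g)$$

partition $N$. We have $|X_1|\ge s$. We also have $|X_3|\ge s$, because $X_3$ contains the items dropped earlier.

By (5.6), whenever this step occurs,

$$d(Y\cap X_1)=h_1,\qquad d(Y\cap X_2)=h_2,\qquad d(Y\cap X_3)\equiv\rho_q-h_1-h_2\pmod q$$

for one of at most four fixed pairs $(h_1,h_2)$. Given $p$, these three events are independent. If $X_2$ is empty, nothing is dropped. Otherwise, bound the second and third probabilities uniformly in $p$ by Lemma 2(a) and (c), and average the first over $p$ by Lemma 2(b). The step has probability

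$$O\Bigl(\frac1{mM}\cdot\frac1{|X_2|}\cdot\frac1q\Bigr),$$

and it drops at most $|X_2|$ items. Adding the two choices of kept input, we get

$$\mathbb E\,\xi_g=O\Bigl(\frac1{qmM}\Bigr). \tag{5.7}$$

For a wide step, both $X_1$ and $X_2$ have at least $s$ items. Apply Lemma 2(b) to $X_1$, and Lemma 2(c) with modulus $M$ to $X_2$. This gives $\mathbb E\,\eta_g=O(1/(mM^2))$. When $q=\Delta=M/m$, it follows that

$$\mathbb E\,[s\eta_g]=O\Bigl(\frac1{qmM}\Bigr). \tag{5.8}$$

**Proof of (a).** Consider the step at which the total number of dropped items first reaches $s$. The size before it exceeds $5s$, so the size after it exceeds $5s/2$. Every later step that starts at size at least $2s$ is inner. Together these steps drop more than $s/2$ items.

Thus $\sum_g\xi_g(Y)\ge s/2$ for every $Y\in\mathcal Y_q$, where the sum is over the gates described in (a). By (5.4), the expectation of the sum is at least $s/(4q)$. By (5.7), it has $\Omega(smM)=\Omega(mH)$ terms.

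**Proof of (b).** Consider the steps that start with fewer than $3s$ items dropped. Since $Y$ is balanced, each takes place at a gate whose support meets both $P$ and $B$.

Suppose that none of these steps is wide, so that each drops fewer than $s$ items. Among them, take those that start with at least $s$ items dropped. The first starts with fewer than $2s$ dropped, and the last ends with at least $3s$ dropped. Each keeps more than $|Y|-4s\ge2s$ items. They are therefore inner, and together they drop more than $s$ items.

Whether or not there is a wide step, we conclude that

$$\sum_g\bigl(\xi_g(Y)+s\eta_g(Y)\bigr)\ge s\quad\text{for every }Y\in\mathcal Y_q,$$

where the sum is over the gates described in (b). Taking expectations and using (5.4), (5.7) and (5.8) shows that there are $\Omega(smM)=\Omega(mH)$ such gates. □

## 6. Worst-Case Examples

We now arrange copies of the block in a tree so that different copies cannot share the gates counted in Lemma 4. We use the following observation. Replacing a profit by the constant $0$ removes its node from all supports and leaves the gates and wires unchanged.

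**Theorem 3.** *There are absolute constants $H_0$ and $K$ such that, for all $H\ge H_0$ and $n\ge K\log_2H$, there is a tree with $n$ nodes and a choice of demands for which every pure dynamic program computing the class has $\Omega(n^2H/\log H)$ gates.*

*Proof:* Let $\nu=\lfloor n/(9m)\rfloor$. For suitable $K$ we have $\nu\ge1$, and so $\nu=\Theta(n/m)$. Put $W=4mM+\rho_\Delta$, and note that $W<H/2$. Build the tree as follows.

1. Take a path of zero-demand nodes $k_{a,t}$, for $1\le a\le\nu$ and $1\le t\le m$. They are ordered lexicographically from the bottom node $k_{1,1}$ up to the root $k_{\nu,m}$.
2. Attach to each $k_{a,t}$ a leaf $u_{a,t}$ of demand $t\Delta$. Attach to each $k_{a,1}$ a copy $P_a$ of $P$ as leaves.
3. Attach to $k_{1,1}$ children $r_1,\dots,r_\nu$, each of demand $H-W$.
4. Attach to each $r_b$ a copy $B_b$ of $B$ as leaves. Also attach leaves $i_{b,j}$ of demand $jM$, for $0\le j<4m$.

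This uses $\nu(8m+1)\le n$ nodes. Attach any remaining nodes to the root as leaves of demand $H$.

Fix $(a,b)$. Set to zero all profits except those of $P_a$, $B_b$ and the tokens $u_{a,1},\dots,u_{a,m}$. Designate the outputs $Z(k_{a,t},i_{b,j})$ for all $t$ and $j$.

The path from $k_{a,t}$ to $i_{b,j}$ has demand $H-W+jM$. Among the nodes whose profits remain, those in $T(k_{a,t})$ are exactly the members of $P_a\cup B_b\cup\{u_{a,1},\dots,u_{a,t}\}$. They are all leaves attached to this path. Hence $Z(k_{a,t},i_{b,j})$ is the knapsack value for these items with capacity $W-jM$.

For $Y\in\mathcal Y_\Delta$, we have $\rho_\Delta\le d(Y)<4mM$. Thus $(W-d(Y))/\Delta$ is an integer between $1$ and $4m^2$. Write it as $jm+t$, with $0\le j<4m$ and $1\le t\le m$. Then

$$W-jM=d(Y)+t\Delta,$$

so the corresponding output computes (5.5). By Lemma 4(b), there are $\Omega(mH)$ gates that feed these outputs and whose supports meet both $P_a$ and $B_b$.

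Now apply Lemma 3(a) in the original program. The support of such a gate misses $P_{a'}$ for every $a'>a$, since those leaves lie outside $T(k_{a,t})$. It also misses $B_{b'}$ for every $b'\ne b$, since $r_b$ and $r_{b'}$ together have demand greater than $H$. The gate therefore determines the pair $(a,b)$, and no gate is counted twice. The total is

$$\nu^2\cdot\Omega(mH)=\Omega(n^2H/\log H).\qquad\square$$

Theorems 1 and 3 give the middle row of the table in Section 1. The next theorem gives the other two rows. It shows that the saving in Algorithm 1 can only come from sharing work between locations.

**Theorem 4.** *There are absolute constants $H_0$ and $K$ such that, for all $H\ge H_0$ and $n\ge K\log_2H$, there is a tree with $n$ nodes and a choice of demands with the following properties.*

(a) *For at least $n/2$ locations $i$, every pure dynamic program computing the series of $i$ has $\Omega(nH)$ gates.*

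(b) *If each location $i$ has its own independent profit vector, then every pure dynamic program computing the class has $\Omega(n^2H)$ gates.*

*Proof:* Let $\nu=\lfloor n/(20m)\rfloor$ and $W=4mM+\rho_M$. Take a path of zero-demand nodes $k_{a,t}$, ordered as before, now with $1\le a\le\nu$ and $1\le t\le4m$. Attach to each $k_{a,t}$ a token of demand $tM$, and to each $k_{a,1}$ a copy $N_a$ of $N$ as leaves. This uses $10m\nu\le n/2$ nodes. The remaining nodes are leaves of demand $H-W$ attached to $k_{1,1}$.

Fix one of these last leaves $i$ and an index $a$. Set to zero all profits except those of $N_a$ and the tokens with index $a$. Then $Z(k_{a,t},i)$ is the knapsack value for $N_a$ and the first $t$ of these tokens, with capacity $W$.

Every $Y\in\mathcal Y_M$ satisfies $W=d(Y)+tM$ for some $1\le t\le4m$. Lemma 4(a) therefore gives $\Omega(mH)$ gates whose supports meet $N_a$. By Lemma 3(a), these supports miss $N_{a'}$ for all $a'>a$. Summing over $a$ proves (a).

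For (b), each gate counted for $i$ has nonempty support. By Lemma 3(a), this support involves only the profit vector of $i$. The gates counted for different locations are therefore distinct. □

If a program uses no constant other than $0$, the scaling step in Lemma 3 is unnecessary. For such programs, Theorems 3 and 4 hold even if correctness is required only for profits in $\{0,1\}$. With $H=n$ and these profits, such a program needs $\Omega(n^3/\log n)$ operations for the class, whereas Theorem 2 solves it in $O(n^{3-1/6000})$ time.

## 7. Conclusions

For large $H$ and $n\ge K\log_2H$, we have determined, up to a constant factor, the worst-case cost of solving the class of GCSTPs by pure dynamic programming. Cho's algorithm is optimal for one series, and for the class when each location has its own profits. With a common profit vector, it can be improved by a factor of order $\log H$ and by no more.

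The lower bounds are asymptotic, and we have not optimized their large constants. They concern the computation of all the required values, not of a single optimal LATN design. Our examples have depth $\Theta(n)$, so the exact cost on shallow trees remains to be determined. For unrestricted algorithms, Theorem 2 shows that $n^2H$ is not the right order when $H\ge n^{\Omega(1)}$ and the profits are polynomially bounded. The best exponent in that setting is open.
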